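\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\ECR}{\mathrm{ECR}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\symdiff}{\,\triangle\,}

\begin{document}

\title{The Spectral Sandwich for Graph Reconstruction:
A Short Proof Through the Common Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{table}[t]
\caption{The proof on two edits from \cite[Examples 10 and 11]{Shen},
each replacing the edge $12$ by $34$. The vectors $q$ and $p$ are the
spectra of $E$ and $E'$ minus that of $E\cap E'$. They are nonnegative
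and each sums to $2$.}
\label{tab:teaser}
\centering
\begin{tabular}{lcc}
\toprule
 & Path & Star\\
\midrule
$E$ & $\{12,23,14\}$ & $\{12,13,14\}$\\
Spectrum of $E\cap E'$ & $(0,0,2,2)$ & $(0,0,1,3)$\\
$q$ & $(0,2-\sqrt2,0,\sqrt2)$ & $(0,1,0,1)$\\
$p$ & $(0,2-\sqrt2,0,\sqrt2)$ & $(0,0,2,0)$\\
$n\,\EMD=\|p-q\|_1$ & $0$ (lower bound) & $4$ (upper bound)\\
\bottomrule
\end{tabular}
\end{table}

\begin{abstract}
A graph and its reconstruction can be compared by the Wasserstein
distance between their Laplacian spectra. Shen showed that, on $n$
vertices, $n/2$ times this distance is at least the change in the
number of edges and at most the number of edited edges. That proof
rests on Mirsky's perturbation inequality and the triangle inequality
for the trace norm. We give a proof that uses neither and assumes only
that real symmetric matrices have orthonormal eigenbases. Subtracting
the spectrum of the common subgraph from the two spectra leaves two
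nonnegative vectors with known sums, and both bounds follow in one
line. The same vectors give the exact slack in the upper bound and in
Shen's certificate of mixed editing. They also show that each pair of
an added and a deleted edge with a common vertex lowers the upper bound
on the distance by $2/n^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In graph reconstruction, a procedure such as a language model sees part
of a graph $G=(V,E)$ on $n$ vertices and outputs a guess $G'=(V,E')$.
One score for the guess is the Wasserstein distance $\EMD$ between the
two Laplacian spectra. The spectral sandwich theorem of Shen
\cite[Theorem 1]{Shen} confines this score to the interval from
$\frac2n\bigl||E|-|E'|\bigr|$ to $\frac2n|E\symdiff E'|$. The score
thus reduces to an edge count when edges are only added or only
deleted, and any excess over the lower end shows that both happened.

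The substance of the theorem is the upper bound. Shen proves it by
passing to the difference of the two Laplacians. This matrix is
indefinite in general, so a perturbation theorem is invoked to bound
the eigenvalue shifts by its trace norm, and a second inequality bounds
that norm by the number of edits.

We never form this matrix. Instead we measure both spectra from that of
the common subgraph $(V,E\cap E')$. Putting edges back can only raise
eigenvalues, and each edge raises their sum by $2$. The theorem then
becomes the statement that the $\ell_1$ distance between two
nonnegative vectors lies between the difference and the sum of their
totals; Table~\ref{tab:teaser} shows both extremes. The whole proof
consists of Lemma~\ref{lem:mono}, a dimension count given in full, and
the few lines after Theorem~\ref{thm:sandwich}. The rest of the paper
draws consequences.

The closest earlier work besides \cite{Shen} is that of Hyun and Meyer
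\cite[Theorem 1]{HyunMeyer}, who use interlacing and the trace to show
that deleting one edge gives $\EMD=2/n$. They do not state the
sandwich, but its upper half follows by applying their result along a
chain of single edits. Knill \cite[Lemma 1]{Knill} has the upper bound
with $4$ in place of $2$, and related estimates for the normalized
Laplacian appear in \cite{GuHuaLiu,CKSV}. Our ingredients are
classical. Lemma~\ref{lem:mono} is Weyl monotonicity for Laplacians,
with its usual proof \cite{Bhatia}. Comparing two symmetric matrices
with a third that bounds both is the device in the textbook proof of
Fannes' inequality \cite[Section 11.3]{NielsenChuang}, and Li and
Mathias \cite{LiMathias} prove the Lidskii--Mirsky--Wielandt theorem by
a similar splitting. There the third matrix is built by diagonalizing
the difference of the first two. What we add is the observation that
the common subgraph already supplies such a matrix, with exactly the
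trace required, together with the resulting analysis of the slack.

\section{Spectral Bounds from the Common Subgraph}
\label{sec:theory}

\subsection{Notation}
\label{sec:notation}

All graphs are simple and undirected, on a fixed set $V$ of $n$
vertices. For $e=\{u,v\}$ put $b_e=\mathbf 1_u-\mathbf 1_v$, with
either choice of sign. The Laplacian of an edge set $F$ is
$L_F=\sum_{e\in F}b_eb_e^\top$, and its eigenvalues are
$\lambda_1(F)\le\dots\le\lambda_n(F)$. By definition,
\begin{gather}
x^\top L_Fx=\sum_{\{u,v\}\in F}(x_u-x_v)^2,
\label{eq:form}\\
\sum_i\lambda_i(F)=\tr L_F=2|F|.
\label{eq:trace}
\end{gather}

Given $G=(V,E)$ and $G'=(V,E')$, let $a=|E'\setminus E|$ count the
added edges and $d=|E\setminus E'|$ the deleted ones. Thus
$a-d=|E'|-|E|$ and $a+d=|E\symdiff E'|$. As in \cite{Shen}, the edit is
\emph{one-sided} when $a=0$ or $d=0$ and \emph{mixed} otherwise,
$\ECR$ stands for $|E'|/|E|$ when $E\ne\emptyset$, and
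\begin{equation}
\EMD(G,G')=\frac1n\sum_{i=1}^n\bigl|\lambda_i(E')-\lambda_i(E)\bigr|.
\label{eq:emd}
\end{equation}
This is the standard formula for the Wasserstein distance $W_1$ between
the uniform distributions on the two spectra.

\subsection{The sandwich bound}
\label{sec:sandwich}

\begin{lemma}[Monotonicity]
\label{lem:mono}
If $F\subseteq H$, then $\lambda_i(F)\le\lambda_i(H)$ for every $i$.
\end{lemma}

\begin{proof}
Take orthonormal eigenbases of $L_F$ and $L_H$, ordered by eigenvalue.
The span of the first $i$ eigenvectors of $L_H$ has dimension $i$, so
it contains a unit vector $x$ orthogonal to the first $i-1$
eigenvectors of $L_F$. Then
\begin{equation*}
\lambda_i(F)\le x^\top L_Fx\le x^\top L_Hx\le\lambda_i(H),
\end{equation*}
where the outer inequalities come from expanding $x$ in the two bases
and the middle one from \eqref{eq:form}.
\end{proof}

\begin{theorem}[Spectral sandwich \cite{Shen}]
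\label{thm:sandwich}
Any two graphs $G=(V,E)$ and $G'=(V,E')$ satisfy
\begin{equation}
\frac2n\bigl||E|-|E'|\bigr|\;\le\;\EMD(G,G')\;\le\;
\frac2n|E\symdiff E'|.
\label{eq:sandwich}
\end{equation}
For $E\neq\emptyset$ the left side is $\frac{2|E|}{n}|1-\ECR|$.
\end{theorem}

\begin{proof}
Put
\begin{align*}
p_i&=\lambda_i(E')-\lambda_i(E\cap E'),\\
q_i&=\lambda_i(E)-\lambda_i(E\cap E').
\end{align*}
These numbers are nonnegative by Lemma~\ref{lem:mono}, and
$\sum_ip_i=2a$ and $\sum_iq_i=2d$ by \eqref{eq:trace}. Hence
\begin{equation}
2|a-d|\;\le\;\sum_i|p_i-q_i|\;\le\;2(a+d)
\label{eq:line}
\end{equation}
by the triangle inequality for real numbers. The middle term is
$n\,\EMD(G,G')$, so this is \eqref{eq:sandwich}. The last claim is the
definition of $\ECR$.
\end{proof}

\begin{remark}[The lemma is unavoidable]
\label{rem:necessary}
For $E\subseteq E'$, the upper bound and \eqref{eq:trace} say that the
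differences $\lambda_i(E')-\lambda_i(E)$ have sum $2a$ and absolute sum
at most $2a$, so none is negative. Every proof of
Theorem~\ref{thm:sandwich} therefore also proves Lemma~\ref{lem:mono},
which is the only eigenvalue inequality we have used.
\end{remark}

\begin{corollary}[One-sided collapse \cite{Shen}]
\label{cor:collapse}
The two bounds in \eqref{eq:sandwich} agree precisely for one-sided
edits, and then $\EMD$ equals both.
\end{corollary}

\begin{proof}
The two ends of \eqref{eq:line} differ by $4\min(a,d)$.
\end{proof}

The proof also tells us how much the upper bound loses. Define the
\emph{overlap} of $p$ and $q$ by
\begin{equation*}
R=\sum_i\min(p_i,q_i)\;\ge\;0,
\end{equation*}
and let $X=\EMD(G,G')-\frac2n|a-d|$ be the trace excess of \cite{Shen}.

\begin{corollary}[Exact slack]
\label{cor:slack}
For every edit,
\begin{align}
\EMD(G,G')&=\frac2n\bigl(|E\symdiff E'|-R\bigr),
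\label{eq:exact}\\
\min(a,d)&=\frac n4X+\frac R2.
\label{eq:cert}
\end{align}
In particular Shen's certificate $\min(a,d)\ge nX/4$ holds, and $X>0$
forces a mixed edit.
\end{corollary}

\begin{proof}
Sum $|p_i-q_i|=p_i+q_i-2\min(p_i,q_i)$ over $i$ to get
\eqref{eq:exact}. Subtracting $\frac2n|a-d|$ gives
$X=\frac4n\min(a,d)-\frac2nR$, which is \eqref{eq:cert}.
\end{proof}

\subsection{Attainment of the bounds}
\label{sec:upper}

The left inequality in \eqref{eq:line} is tight exactly when no two of
the numbers $p_i-q_i$ have opposite signs, that is, when the sorted
spectra do not cross. By \eqref{eq:exact}, the right one is tight
exactly when $R=0$, that is, when
\begin{equation*}
\lambda_i(E\cap E')=\min\{\lambda_i(E),\lambda_i(E')\}
\quad\text{for all }i.
\end{equation*}
Shen \cite[Proposition 8]{Shen} shows that the upper bound can be
attained only if no added edge meets a deleted edge, by analyzing
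equality in the trace-norm triangle inequality. Summing squares of
eigenvalues replaces that analysis and gives a quantitative statement.

\begin{proposition}[Cost of adjacent edits]
\label{prop:upper}
Let $s$ be the number of pairs consisting of an added edge and a
deleted edge with a common vertex. Then $R\ge s/n$, and so
\begin{equation}
\EMD(G,G')\le\frac2n|E\symdiff E'|-\frac{2s}{n^2}.
\label{eq:refined}
\end{equation}
In particular, attaining the upper bound in \eqref{eq:sandwich}
requires $s=0$.
\end{proposition}

\begin{proof}
For an edge set $F$ let
\begin{equation*}
T(F)=\sum_i\lambda_i(F)^2=\tr L_F^2=\sum_{e,f\in F}(b_e^\top b_f)^2.
\end{equation*}
In $T(E\cup E')+T(E\cap E')-T(E)-T(E')$, the ordered pair $(e,f)$
cancels unless one of its edges is added and the other deleted. Such a
pair contributes $1$ if the edges meet and $0$ otherwise, so the
expression equals $2s$.

Write $\kappa_i=\lambda_i(E\cap E')$ and
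$\omega_i=\lambda_i(E\cup E')$, and let $\ell_i$ and $h_i$ be the
smaller and the larger of $\lambda_i(E)$ and $\lambda_i(E')$. The
complete graph has Laplacian $nI-\mathbf1\mathbf1^\top$, whose
eigenvalues are at most $n$, so Lemma~\ref{lem:mono} gives
\begin{equation*}
0\le\kappa_i\le\ell_i\le h_i\le\omega_i\le n.
\end{equation*}
Since $|E\cup E'|+|E\cap E'|=|E|+|E'|$, equation \eqref{eq:trace} gives
$\sum_i(\omega_i-h_i)=\sum_i(\ell_i-\kappa_i)=R$. Therefore
\begin{align*}
2s&=\sum_i(\omega_i^2-h_i^2)-\sum_i(\ell_i^2-\kappa_i^2)\\
&\le\sum_i(\omega_i+h_i)(\omega_i-h_i)\le2nR.
\end{align*}
Now \eqref{eq:refined} follows from \eqref{eq:exact}.
\end{proof}

\begin{example}[Sharpness of the correction]
\label{ex:sharp}
For $n\ge3$, let $E$ be a single edge and let $E'$ consist of all other
pairs; the case $n=4$ is \cite[Example 9]{Shen}. The common subgraph
has no edges, so $q=(0,\dots,0,2)$. Also $p_n\ge2$ by
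Lemma~\ref{lem:mono}, because $E'$ contains an edge. Thus $R=2$, while
$s/n=2(n-2)/n$ tends to $2$. The term $2s/n^2$ in \eqref{eq:refined}
therefore cannot be replaced by $cs/n^2$ for any constant $c>2$.
\end{example}

\section{Discussion and Conclusion}
\label{sec:discussion}

The proof in \cite{Shen} is brief because it quotes Mirsky's inequality
\cite{Mirsky}, which bounds the $\ell_1$ distance between the sorted
spectra of two symmetric matrices by the trace norm of their
difference. With the shortest proof of that inequality we know
\cite{NielsenChuang} written out, the upper bound takes four steps:
\begin{enumerate}
\item[(i)] prove monotonicity of eigenvalues;
\item[(ii)] split $L_{E'}-L_E$ into its positive and negative spectral
parts, to build a matrix comparable with both Laplacians;
\item[(iii)] compare the three spectra and take traces;
\item[(iv)] prove the triangle inequality for the trace norm and apply
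it to the edited edges.
\end{enumerate}
Our proof keeps (i) and (iii) and drops (ii) and (iv).

The simplest alternative we know is to chain the single-edge result of
\cite{HyunMeyer}. That result quotes edge interlacing but needs only
its monotone half, so the saving here is smaller. We replace the
single-edge case, the chain of $a+d$ edits and a separate argument for
the lower bound by the one comparison \eqref{eq:line}, which also
yields the identity \eqref{eq:exact}.

\paragraph{Limitations}
Theorem~\ref{thm:sandwich} is Shen's, and the proof specializes a
classical comparison technique. The quantities $R$ and $s$ depend on
the edge lists, so they explain the slack in the certificate but do not
improve what can be certified from scalar summaries. We do not revisit
the experiments of \cite{Shen}.

\paragraph{Conclusion}
Once both spectra are measured from the common subgraph, the spectral
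sandwich follows from a dimension count, the trace of the Laplacian and
the triangle inequality for real numbers. The one-sided collapse, the
mixing certificate and the equality cases can be read from the same two
vectors.

\end{document}
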